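\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\Ai}{Ai}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{Finite $n$ Largest Eigenvalue Distribution Functions of GOE and GSE:\\
Corrected Formulas with a Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choup (arXiv:1101.5219) states closed formulas for the finite $n$ largest
eigenvalue distributions of the Gaussian Orthogonal and Symplectic Ensembles in
terms of two functions $q_n,p_n$ of the Unitary Ensemble, and deduces an
Edgeworth expansion in the symplectic case. We show that these statements are
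false as they stand, and we prove corrected ones. The hyperbolic functions in the
finite $n$ formulas must be replaced by series of ordered integrals. Our proof of
the corrected formulas rests on one telescoping sum and uses no matrix kernels,
Pfaffians or operator determinants. Combining them with known asymptotics for the
Unitary Ensemble, we obtain the Edgeworth expansion for both ensembles with error
$O(n^{-1})$, uniformly when the scaled variable is bounded below.
\end{abstract}

\section{Introduction}

To use a Tracy--Widom law at a given matrix size, one needs to know how far it is
from the true distribution of the largest eigenvalue. Choup \cite{Choup5}
approaches this question for the Gaussian Orthogonal and Symplectic Ensembles
(GOE and GSE) by expressing their finite $n$ distributions through quantities of
the Unitary Ensemble (GUE), and then expanding in $n$. His three main statements
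\cite[Theorems 1.3--1.5]{Choup5} turn out to be false, so they cannot be proved
as printed. We disprove them, and give short proofs of corrected statements that
cover the same ranges of the parameters with the same accuracy.

The Gaussian $\beta$-ensemble with $k$ eigenvalues has density proportional to
\begin{equation}\label{density}
\exp\Bigl(-\frac{\beta}{2}\sum_{j=1}^{k}x_j^2\Bigr)\prod_{i<j}|x_i-x_j|^{\beta}.
\end{equation}
For $\beta=1,2$ let $F_{n,\beta}(t)$ be the probability that no eigenvalue exceeds
$t$ when $k=n$. For $n$ odd let $F_{n,4}(t)$ be this probability when $\beta=4$
and $k=(n-1)/2$.\footnote{This is the convention of \cite[\S V]{TW96}, whose
formula for $F_{n,4}$ is the starting point of \cite{Choup5}. With $k=n$, the
point $\tau(s)/\sqrt2\approx\sqrt n$ used below would lie in the bulk of the
spectrum.}

Let $\varphi_k(x)=(2^kk!\sqrt\pi)^{-1/2}H_k(x)e^{-x^2/2}$ be the Hermite functions.
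Put $\gamma=(n/2)^{1/4}$, $\varphi=\gamma\varphi_n$, $\psi=\gamma\varphi_{n-1}$ and
\begin{equation}\label{kernel}
K_n(x,y)=\sum_{k=0}^{n-1}\varphi_k(x)\varphi_k(y)
=\frac{\varphi(x)\psi(y)-\psi(x)\varphi(y)}{x-y}.
\end{equation}
With $K_n$ acting on $L^2(t,\infty)$, the two basic GUE functions are
\[
q_n(t)=\bigl((I-K_n)^{-1}\varphi\bigr)(t),\qquad
p_n(t)=\bigl((I-K_n)^{-1}\psi\bigr)(t).
\]
Set $a=\int_t^\infty q_n$, $b=\int_t^\infty p_n$, $\theta=\sqrt{ab/2}$ and
\begin{equation}\label{kappa}
\kappa_n=\gamma\left(\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac n2+1)}\right)^{1/2}
=1+O(n^{-1}).
\end{equation}
For $n$ even, $\kappa_n/\sqrt2$ is the constant
$c_\varphi=(\pi n)^{1/4}2^{-3/4-n/2}(n!)^{1/2}/(n/2)!$ of \cite{TW96}. By the
double angle formulas, Theorems 1.3 and 1.4 of \cite{Choup5}
assert\footnote{In Theorems 1.3 and 1.5 of \cite{Choup5} we restore a plus sign
that is missing at a line break.} that
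\begin{align}
F_{n,1}(t)^2&=F_{n,2}(t)\bigl(\cosh\theta-\kappa_n\sqrt{b/a}\,\sinh\theta\bigr)^2
&&(n\text{ even}),\label{claim1}\\
F_{n,4}(t/\sqrt2)^2&=F_{n,2}(t)\cosh^2\theta &&(n\text{ odd}).\label{claim4}
\end{align}

These are obtained from the work of Tracy and Widom \cite[\S\S V--VI]{TW96}, who
start from the $2\times2$ matrix kernels of the two ensembles, reduce their
Fredholm determinants to scalar ones, and derive $3\times3$ linear differential
systems for the entries. In \cite[\S3]{Choup4} those systems are solved by matrix
exponentials. The coefficient matrices at different points do not commute, and
this is where the error enters. Another finite $n$ approach is that of Mays,
Ponsaing and Schehr \cite{MPS}. They express the distributions as Pfaffians of
growing size, built from the orthogonal polynomials on a half-line that Nadal and
Majumdar \cite{NM} used for the GUE. We use the same polynomials.

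For the large $n$ expansion we need some more notation. Let
\[
K(x,y)=\frac{\Ai(x)\Ai'(y)-\Ai'(x)\Ai(y)}{x-y}
\]
act on $L^2(s,\infty)$, whose inner product is $(\cdot,\cdot)$. Put
$\rho=(I-K)^{-1}$, $Q=\rho\Ai$, $P=\rho\Ai'$ and
\[
q=Q(s),\quad p=P(s),\quad u=(Q,\Ai),\quad v=(Q,\Ai'),\quad \mu=\int_s^\infty q .
\]
Thus $q$ is the Hastings--McLeod solution of Painlev\'e II. From \cite{TW94} we
take the identities
\begin{equation}\label{TWid}
\begin{gathered}
q'=p-qu,\qquad p'=sq+pu-2qv,\qquad u'=-q^2,\qquad v'=-pq,\\
u^2-2v=q^2,\qquad \bigl(\rho(x\Ai)\bigr)(s)=sq-qv+pu,\qquad F_2'=uF_2,
\end{gathered}
\end{equation}
where $F_2(s)=\det(I-K)>0$. The other two limit laws \cite{TW96}, in the scaling
used here, are
\[
F_1=\sqrt{F_2}\,e^{-\mu/2},\qquad F_4=\sqrt{F_2}\,\cosh(\mu/2).
\]
For a fixed real $c$ put
\[
\tau(s)=\sqrt{2(n+c)}+2^{-1/2}n^{-1/6}s,\qquad \delta=n^{-1/3},
\]
and write $\tau_0$ for $\tau$ when $c=0$. As in \cite{Choup5}, the edge
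asymptotics of the Hermite functions and of the GUE are taken as known. They are
used only in \S4.

\begin{thm}[\cite{Choup1,Choup2,Born}]\label{known}
Fix $s_0\in\bR$. As $n\to\infty$, uniformly for $x,y,s\ge s_0$,
\begin{align}
n^{-1/6}\varphi(\tau_0(x))&=\Ai(x)-\tfrac{\delta}{2}\Ai'(x)+\delta^2B(x)
+O(\delta^3e^{-x}),\label{phi}\\
n^{-1/6}\psi(\tau_0(x))&=\Ai(x)+\tfrac{\delta}{2}\Ai'(x)+\delta^2B(x)
+O(\delta^3e^{-x}),\label{psi}\\
\tau_0'\,K_n(\tau_0(x),\tau_0(y))&=K(x,y)+\delta^2E(x,y)+O(\delta^3e^{-x-y}),
\label{Kexp}\\
F_{n,2}(\tau_0(s))&=F_2(s)+\delta^2\bigl(\tfrac{s^2}{20}F_2'(s)
-\tfrac3{40}F_2''(s)\bigr)+O(\delta^3),\label{GUE}
\end{align}
where
\begin{align*}
B(x)&=\tfrac1{20}x^2\Ai'(x)+\tfrac3{40}x\Ai(x),\\
E(x,y)&=\tfrac1{20}J(x,y)+\tfrac3{40}\bigl(\Ai(x)\Ai'(y)+\Ai'(x)\Ai(y)\bigr),\\
J(x,y)&=(x+y)\Ai'(x)\Ai'(y)-(x^2+xy+y^2)\Ai(x)\Ai(y).
\end{align*}
\end{thm}

The coefficients in \eqref{phi}--\eqref{Kexp} are those of
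\cite[(2.27), (2.28), (2.2)]{Choup2}. For the uniform remainders and the form of
\eqref{GUE}, see \cite[Corollary 10.1, Lemma 2.1 and its proof, Theorem 2.1]{Born}.

\subsection{Statement of our results}

Let $I_0=1$ and
\[
I_k(t)=2^{-k/2}\int_{t<x_1<\dots<x_k}p_n(x_1)\,q_n(x_2)\,p_n(x_3)\cdots\,
dx_1\cdots dx_k,
\]
where the $k$ factors alternate between $p_n$ and $q_n$. Define
\[
C_n=I_0+I_2+I_4+\cdots,\qquad S_n=I_1+I_3+I_5+\cdots .
\]

\begin{thm}\label{main}
For every real $t$ these series converge absolutely, and
\begin{align}
F_{n,1}(t)&=\sqrt{F_{n,2}(t)}\,\bigl(C_n(t)-\kappa_nS_n(t)\bigr)
&&\text{for all }n\ge1,\label{true1}\\
F_{n,4}(t/\sqrt2)&=\sqrt{F_{n,2}(t)}\;C_n(t)
&&\text{for all odd }n\ge1.\label{true4}
\end{align}
\end{thm}

If each ordered integral is replaced by $1/k!$ times the integral over
$(t,\infty)^k$, then $C_n$ becomes $\cosh\theta$ and $S_n$ becomes
$\sqrt{b/a}\,\sinh\theta$, and one gets exactly \eqref{claim1} and \eqref{claim4}.
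So the ordering is the only change we make, and it cannot be dropped.

\begin{prop}\label{false}
For each $n\ge1$ of the stated parity, \eqref{claim1} and \eqref{claim4} fail for
all sufficiently large $t$.
\end{prop}

The corrected Edgeworth expansion has the same form in both ensembles.

\begin{thm}\label{edge}
Fix $c,s_0\in\bR$ and put $d=c+\frac12$. As $n\to\infty$ through odd values,
uniformly for $s\ge s_0$,
\begin{multline}\label{edgeworth}
F_{n,4}\Bigl(\frac{\tau(s)}{\sqrt2}\Bigr)=F_4(s)+d\,F_4'(s)\,n^{-1/3}\\
+\Bigl[\frac{s^2}{20}F_4'(s)+\Bigl(\frac{d^2}2-\frac3{20}\Bigr)F_4''(s)\Bigr]n^{-2/3}
+O(n^{-1}).
\end{multline}
The same expansion, with $F_1$ in place of $F_4$, holds for $F_{n,1}(\tau(s))$ as
$n\to\infty$ through all integers.
\end{thm}

Theorem 1.5 of \cite{Choup5} has $c$ in place of $d$ in the $n^{-1/3}$ term, and is
therefore false as well (see the end of \S4). For the GOE of even dimension,
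Johnstone and Ma \cite{JM} proved that a suitable centering gives the rate
$O(n^{-2/3})$. The correction term for $d=0$ was found, along with higher ones, by
Bornemann \cite{Born}, whose treatment of $\beta=1,4$ rests on hypotheses.
Theorem \ref{edge} assumes none of them. It does not give his higher terms or his
remainder $O(n^{-4/3})$.

In \S2 we derive a $2\times2$ differential system directly from \eqref{density}.
Theorem \ref{main} and Proposition \ref{false} follow in \S3, and Theorem
\ref{edge} in \S4. In \S5 we compare the system with known identities.

\section{Derivation of the Differential System}

Let $\mathcal N_k(t)$ be the number of eigenvalues above $t$ in the GOE with $k$
eigenvalues. For $\sigma=\pm1$ put
\[
G_k^\sigma(t)=\bP(\mathcal N_k(t)=0)+(1-\sigma)\,\bP(\mathcal N_k(t)=1).
\]
We borrow this pair of functions from \cite[\S1.5]{Born}. The idea is to treat the
sizes $n$ and $n+1$ together.

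\begin{prop}\label{system}
For $n\ge1$ and $\sigma=\pm1$, the functions $Y=G_n^\sigma/\sqrt{F_{n,2}}$ and
$Z=\kappa_nG_{n+1}^\sigma/\sqrt{F_{n,2}}$ satisfy
\begin{equation}\label{ode}
Y'=\frac{\sigma}{\sqrt2}\,p_nZ,\qquad Z'=\frac{\sigma}{\sqrt2}\,q_nY,\qquad
Y(\infty)=1,\quad Z(\infty)=\kappa_n .
\end{equation}
\end{prop}

We first describe the GUE quantities by orthogonalization. Let $V_k$ be the span of
$\varphi_0,\dots,\varphi_{k-1}$ and let $\ip fg=\int_{-\infty}^tfg$. Let $\pi_k$ be
the element of $\varphi_k+V_k$ that is orthogonal to $V_k$ for this product, and
put $h_k=\ip{\pi_k}{\pi_k}$. The determinant $\det(\varphi_{i-1}(x_j))$ is a
positive multiple of $e^{-\sum x_j^2/2}\prod_{i<j}(x_j-x_i)$. Integrating its
square gives Gram's formula
\begin{equation}\label{gram}
F_{n,2}(t)=\det\bigl(\ip{\varphi_i}{\varphi_j}\bigr)_{0\le i,j<n}.
\end{equation}
Writing $\int_t^\infty=\int_\bR-\int_{-\infty}^t$, we have
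\[
(I-K_n)f=f-\sum_{k<n}\varphi_k\int_\bR f\varphi_k+\sum_{k<n}\ip f{\varphi_k}\varphi_k .
\]
This equals $\varphi_n$ for $f=\pi_n$, and $h_{n-1}\varphi_{n-1}$ for
$f=\pi_{n-1}$. Hence
\begin{equation}\label{qp}
q_n(t)=\gamma\,\pi_n(t),\qquad p_n(t)=\gamma\,\pi_{n-1}(t)/h_{n-1}.
\end{equation}

Next let $f_1,\dots,f_k,g$ be polynomials times $e^{-x^2/2}$. For $\nu=0,1$ let
$L_\nu(f_1,\dots,f_k)$ be the integral of $\det(f_i(x_j))$ over the points
$x_1<\dots<x_k$ that have exactly $\nu$ coordinates above $t$. For $k=0$ this means
$L_0=1$ and $L_1=0$. Put
\[
L=L_0+(1-\sigma)L_1 .
\]
This is an alternating multilinear form. A hat marks an omitted argument.

\begin{lem}\label{insert}
We have
\begin{multline*}
L(f_1,\dots,f_k,g')=\sigma g(t)\,L(f_1,\dots,f_k)\\
-2\sum_{i=1}^k(-1)^{k-i}\ip{f_i}{g}\,L(f_1,\dots,\widehat{f_i},\dots,f_k).
\end{multline*}
\end{lem}

\begin{proof}
Abbreviate $f_1,\dots,f_k$ to $f$. Expand the determinant on the left along the row
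of $g'$. Call the argument of $g'$ $y$, and the other variables $x_1<\dots<x_k$.
The sign is $(-1)^{k-j}$ when exactly $j$ of them lie below $y$.

In $L_0$, with $x_0=-\infty$ and $x_{k+1}=t$, integration over $y$ multiplies
$\det(f_i(x_j))$ by
\[
\sum_{j=0}^k(-1)^{k-j}\bigl(g(x_{j+1})-g(x_j)\bigr)
=g(t)-2\sum_{j=1}^k(-1)^{k-j}g(x_j).
\]
In the term containing $g(x_j)$, expand the determinant along the column of $x_j$.
The product $f_i(x_j)g(x_j)$ then has the coefficient $-2(-1)^{k-i}$, whatever $j$
is. Summing over $j$ therefore lets its argument range over all of $(-\infty,t)$,
independently of the other variables, which produces $\ip{f_i}g$. So
\[
L_0(f,g')=g(t)L_0(f)-2\Sigma_0,
\]
where $\Sigma_\nu$ is the sum in the statement with $L_\nu$ in place of $L$.

In $L_1$ the region $y>t$ contributes $-g(t)L_0(f)$. In the region $y<t$ we have
$x_{k-1}<t<x_k$, and integration over $y$ gives the factor
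$-g(t)-2\sum_{j=1}^{k-1}(-1)^{k-j}g(x_j)$. The same column expansion yields
\[
L_1(f,g')=-g(t)\bigl(L_0(f)+L_1(f)\bigr)-2\Sigma_1 .
\]
The first identity is the case $\sigma=1$. The first plus twice the second is the
case $\sigma=-1$.
\end{proof}

For $\sigma=1$ the lemma amounts to the row expansion of de Bruijn's Pfaffian
\cite{dB}, combined with the fact that differentiation turns the orthogonal skew
product into the unitary inner product, up to a boundary term. That fact underlies
\cite{AFNM} and \cite{MPS}.

\begin{proof}[Proof of Proposition \ref{system}]
Let $U_k(t)=L(\varphi_0,\dots,\varphi_{k-1})$. By \eqref{density},
$U_k=N_kG_k^\sigma$ with $N_k=U_k(\infty)>0$.

Fix the point $t$ at which we differentiate, and keep the functions $\pi_k$
belonging to that point fixed. The change from the $\varphi_k$ to the $\pi_k$ is
unitriangular, so it alters neither $U_k$ nor the determinant \eqref{gram}. The Gram
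matrix of the $\pi_k$ is diagonal at the chosen point, whence
\[
\lambda:=\frac{F_{n,2}'}{2F_{n,2}}=\sum_{k<n}\frac{\ip{\pi_k'}{\pi_k}}{h_k}.
\]
Shifting all integration variables by $t$ shows that
\[
\frac{d}{dt}L(f_1,\dots,f_k)=\sum_iL(f_1,\dots,f_i',\dots,f_k).
\]
Now $\pi_k'$ is a combination of $\pi_0,\dots,\pi_{k+1}$ in which $\pi_k$ has the
coefficient $\ip{\pi_k'}{\pi_k}/h_k$. Also $\pi_{n-1}'\in-\gamma^2\pi_n+V_n$,
because $\varphi_{n-1}'\in-\sqrt{n/2}\,\varphi_n+V_n$. As $L$ is alternating,
\begin{align*}
U_n'&=\lambda U_n-\gamma^2L(\pi_0,\dots,\pi_{n-2},\pi_n),\\
U_{n+1}'&=\lambda U_{n+1}+L(\pi_0,\dots,\pi_{n-1},\pi_n').
\end{align*}
Apply Lemma \ref{insert} with $g=\pi_{n-1}$ and with $g=\pi_n$. By orthogonality,
and since $\pi_{n-1}'\in V_{n+1}$,
\begin{align*}
0=L(\pi_0,\dots,\pi_n,\pi_{n-1}')
&=\sigma\pi_{n-1}(t)U_{n+1}+2h_{n-1}L(\pi_0,\dots,\pi_{n-2},\pi_n),\\
L(\pi_0,\dots,\pi_{n-1},\pi_n')&=\sigma\pi_n(t)U_n .
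\end{align*}
With \eqref{qp} we obtain
\[
U_n'-\lambda U_n=\frac{\sigma\gamma}{2}\,p_nU_{n+1},\qquad
U_{n+1}'-\lambda U_{n+1}=\frac{\sigma}{\gamma}\,q_nU_n .
\]
This is \eqref{ode} with $\gamma N_{n+1}/(\sqrt2N_n)$ in the role of $\kappa_n$.

To identify this constant, apply the lemma to
$L(\varphi_0,\dots,\varphi_{n-1},\varphi_{n-1}')$ and let $t\to\infty$. The result
is $\sqrt{n/2}\,N_{n+1}=2N_{n-1}$. Since $N_0=1$ and $N_1^2=2\sqrt\pi$, induction
gives $(N_{n+1}/N_n)^2=2\Gamma(\frac{n+1}2)/\Gamma(\frac n2+1)$, in agreement with
\eqref{kappa}.
\end{proof}

\section{Finite $n$ Formulas for $F_{n,1}$ and $F_{n,4}$}

In this section $n$ is fixed. As $t\to\infty$, the matrix
$(\ip{\varphi_i}{\varphi_j})_{i,j\le n}$ differs from the identity by
$O(t^{2n}e^{-t^2})$. So by \eqref{qp} the continuous functions $q_n,p_n$ satisfy
\begin{equation}\label{tail}
q_n(t)=\varphi(t)+O(e^{-4t^2/3}),\qquad p_n(t)=\psi(t)+O(e^{-4t^2/3}).
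\end{equation}
In particular $M(t)=\int_t^\infty(|p_n|+|q_n|)$ is finite, and $|I_k|\le M^k/k!$.

\begin{proof}[Proof of Theorem \ref{main}]
Write \eqref{ode} as
\[
Y(t)=1-\frac\sigma{\sqrt2}\int_t^\infty p_nZ,\qquad
Z(t)=\kappa_n-\frac\sigma{\sqrt2}\int_t^\infty q_nY
\]
and iterate. Since $Y$ and $Z$ are bounded on $[t,\infty)$, the remainder after $k$
steps is $O(M^k/k!)$. Hence
\begin{equation}\label{G}
G_n^\sigma=\sqrt{F_{n,2}}\,(C_n-\sigma\kappa_nS_n).
\end{equation}
The case $\sigma=1$ is \eqref{true1}. The average of the two cases is
$\bP(\mathcal N_n(t)\le1)=\sqrt{F_{n,2}}\,C_n$.

It remains to see that $\bP(\mathcal N_n(t)\le1)=F_{n,4}(t/\sqrt2)$ for $n=2m+1$.
This relation is known \cite{FR} and goes back, for circular ensembles, to Mehta and
Dyson \cite{MD}. We include the proof. The case $m=0$ is trivial. For $m\ge1$ let
$g_i=x^{i-1}e^{-x^2/2}$. The functions $g_1',\dots,g_{2m}',g_1$ form a basis of
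$V_n$, so the GOE density on $x_1<\dots<x_n$ is proportional to the determinant of
their values, with one column for each $x_j$. Put $y_j=x_{2j}$, integrate out
$x_1,x_3,\dots,x_n$, and add to each odd column all earlier odd columns. Column
$2j-1$ now holds the integrals over $(-\infty,y_j)$ for $j\le m$. The last column
holds the integrals over $\bR$, of which only the last is nonzero. So the density of
$y_1<\dots<y_m$ is proportional to the confluent Vandermonde determinant
\[
\det\bigl(g_i(y_j)\;\;g_i'(y_j)\bigr)_{i\le2m,\;j\le m}
=e^{-\sum y_j^2}\prod_{i<j}(y_j-y_i)^4 .
\]
Thus the $y_j/\sqrt2$ have the law \eqref{density} with $\beta=4$. Finally,
$y_m\le t$ if and only if $\mathcal N_n(t)\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{false}]
Let $t\to\infty$. We have $a,b>0$ for large $t$, $M^3=O(e^{-4t^2/3})$ and
$I_1=b/\sqrt2$. Therefore
\[
S_n-\sqrt{b/a}\,\sinh\theta=O(e^{-4t^2/3}),\qquad
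C_n-\cosh\theta=I_2-\frac{ab}4+O(e^{-4t^2/3}).
\]
By \eqref{tail} and \eqref{kernel},
\begin{align*}
I_2-\frac{ab}4&=\frac14\iint_{t<x<y}\bigl(p_n(x)q_n(y)-q_n(x)p_n(y)\bigr)\,dx\,dy\\
&=\frac14\iint_{t<x<y}(y-x)K_n(x,y)\,dx\,dy+O(e^{-4t^2/3}).
\end{align*}
Beyond the zeros of $\varphi_0,\dots,\varphi_{n-1}$ we have
$K_n(x,y)\ge\varphi_0(x)\varphi_0(y)$. Restricting to $y<t+1$ shows that the last
integral is at least $e^{-(t+1)^2}/(6\sqrt\pi)$, which dominates all the error
terms. So for large $t$
\[
C_n>\cosh\theta>0,\qquad
C_n-\kappa_nS_n>\cosh\theta-\kappa_n\sqrt{b/a}\,\sinh\theta>0 .
\]
By Theorem \ref{main}, the left sides of \eqref{claim1} and \eqref{claim4} are then
strictly larger than the right sides.
\end{proof}

\section{Edgeworth Expansion for GOE$_n$ and GSE$_n$}

We prove Theorem \ref{edge} by expanding first the coefficients of \eqref{ode} and
then its solution. All estimates are uniform for $s\ge s_0$, where $s_0$ is
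arbitrary. The functions $q,p,u,v,\mu$ and their derivatives decay faster than any
exponential as $s\to+\infty$.

\begin{lem}\label{coeff}
Let $\hat q(s)=n^{-1/6}q_n(\tau_0(s))$ and $\hat p(s)=n^{-1/6}p_n(\tau_0(s))$. Then
\[
\hat q=q-\tfrac\delta2p+\delta^2r+O(\delta^3e^{-s}),\qquad
\hat p=q+\tfrac\delta2p+\delta^2r+O(\delta^3e^{-s}),
\]
where $40r=2s^2q'+3sq+2qv+4pu$.
\end{lem}

An expansion of this kind, with a longer expression for $r$, is in \cite{Choup2}.
The operator $T$ below is an infinitesimal change of variable, in the spirit of the
transformation in \cite[\S2.2]{Born}.

\begin{proof}
The operator $K$ is positive and has norm less than $1$ on $L^2(s_0,\infty)$, so
$\rho$ is bounded uniformly in $s\ge s_0$. Let $\hat\varphi$ and $\hat K$ be the left
sides of \eqref{phi} and \eqref{Kexp}, and let $\hat Q=(I-\hat K)^{-1}\hat\varphi$,
so that $\hat q=\hat Q(s)$. The Neumann series gives
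\[
\hat Q=Q-\tfrac\delta2P+\delta^2\rho(B+EQ)+O(\delta^3)\quad\text{in }L^2(s,\infty).
\]
Insert this in the right side of $\hat Q=\hat\varphi+\hat K\hat Q$. All the kernels
are $O(e^{-x-y})$, so the expansion holds pointwise with error $O(\delta^3e^{-x})$.
The same argument applies to $\psi$, with the sign of the second term reversed.

It remains to evaluate $r=\bigl(\rho(B+EQ)\bigr)(s)$. Let $T=x^2\partial_x+x$. Using
$\Ai''=x\Ai$ one finds
\[
J=(T_x+T_y)K,\qquad B=\tfrac1{20}T\Ai+\tfrac1{40}x\Ai .
\]
Apply $T+s^2\partial_s$ to $Q(x)=\Ai(x)+\int_s^\infty K(x,y)Q(y)\,dy$, and integrate
by parts by means of $(Tf)g+f\,Tg=(x^2fg)'$. The two boundary terms
$\pm s^2K(x,s)q$ cancel, leaving
\[
(I-K)(T+s^2\partial_s)Q=T\Ai+JQ .
\]
Hence $\bigl(\rho(T\Ai+JQ)\bigr)(s)=s^2q'+sq$, and by \eqref{TWid}
\[
r=\tfrac1{20}(s^2q'+sq)+\tfrac1{40}(sq-qv+pu)+\tfrac3{40}(qv+pu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{edge}]
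In the variable $s$, with $t=\tau_0(s)$, the system \eqref{ode} reads
\begin{equation}\label{scaled}
Y'=\tfrac\sigma2\,\hat p\,Z,\qquad Z'=\tfrac\sigma2\,\hat q\,Y,\qquad
Y(\infty)=1,\quad Z(\infty)=1+O(\delta^3).
\end{equation}
Put
\[
\ell=\frac{u+\sigma q}2,\qquad \omega=\frac{\sigma(2s^2q-p)+5v}{80},
\]
\[
\tilde Y=e^{-\sigma\mu/2}\bigl(1+\tfrac\delta2\ell+\delta^2\omega\bigr),\qquad
\tilde Z=e^{-\sigma\mu/2}\bigl(1-\tfrac\delta2\ell+\delta^2\omega\bigr).
\]
Substitute $\tilde Y,\tilde Z$ in \eqref{scaled} and use Lemma \ref{coeff}. In both
equations the terms of order $1$ agree, and those of orders $\delta$ and $\delta^2$
agree provided that
\[
2\ell'=\sigma(p-2q\ell),\qquad 80\,\omega'=\sigma(40r-10p\ell).
\]
These hold by \eqref{TWid}. Both sides of the first equal $\sigma(p-qu)-q^2$, and
both sides of the second equal $\sigma(2s^2q'+3sq+2qv-pu)-5pq$.

So $(\tilde Y,\tilde Z)$ satisfies the equations up to $O(\delta^3e^{-s})$ and the
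conditions at infinity up to $O(\delta^3)$. Since
$\int_{s_0}^\infty(|\hat p|+|\hat q|)$ is bounded in $n$, Gronwall's inequality gives
$Y=\tilde Y+O(\delta^3)$.

Let $\Phi_\sigma=\sqrt{F_2}\,e^{-\sigma\mu/2}$. From \eqref{TWid},
\begin{equation}\label{derivs}
\Phi_\sigma'=\tfrac12(u+\sigma q)\Phi_\sigma,\qquad
\Phi_\sigma''=\tfrac12(v+\sigma p)\Phi_\sigma,\qquad F_2''=2vF_2 .
\end{equation}
In particular \eqref{GUE} gives
$\sqrt{F_{n,2}(\tau_0(s))}=\sqrt{F_2}\,\bigl(1+\frac{\delta^2}{40}(s^2u-3v)\bigr)+O(\delta^3)$.
Multiplying by $Y$,
\begin{align*}
G_n^\sigma(\tau_0(s))
&=\Phi_\sigma\Bigl[1+\frac\delta2\ell
+\delta^2\Bigl(\frac{s^2\ell}{20}-\frac{v+\sigma p}{80}\Bigr)\Bigr]+O(\delta^3)\\
&=\Phi_\sigma+\frac\delta2\Phi_\sigma'
+\delta^2\Bigl(\frac{s^2}{20}\Phi_\sigma'-\frac1{40}\Phi_\sigma''\Bigr)+O(\delta^3).
\end{align*}
Finally, $\tau(s)=\tau_0(s+c\delta+O(\delta^4))$. By Taylor's formula, replacing
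$\tau_0$ with $\tau$ changes the coefficient of $\delta\Phi_\sigma'$ to $d$, and that
of $\delta^2\Phi_\sigma''$ to
$\frac{c^2+c}2-\frac1{40}=\frac{d^2}2-\frac3{20}$. The case $\sigma=1$ is the
assertion for the GOE. The average over $\sigma=\pm1$ is \eqref{edgeworth}, because
$F_{n,4}(t/\sqrt2)=\frac12(G_n^++G_n^-)(t)$ by \S3.
\end{proof}

Formulas \eqref{derivs} express all the coefficients through the Painlev\'e
functions. To compare with \cite[Theorem 1.5]{Choup5}, square \eqref{edgeworth}:
\begin{multline*}
F_{n,4}\Bigl(\frac{\tau(s)}{\sqrt2}\Bigr)^2
=F_2\Bigl\{\cosh^2\frac\mu2+\frac d2\bigl[u(1+\cosh\mu)-q\sinh\mu\bigr]n^{-1/3}\Bigr\}\\
+\Bigl[d^2(F_4')^2+\frac{s^2}{10}F_4F_4'
+\Bigl(d^2-\frac3{10}\Bigr)F_4F_4''\Bigr]n^{-2/3}+O(n^{-1}).
\end{multline*}
The $n^{-1/3}$ term stated there has $c$ in place of $d$. The difference is
$F_4F_4'\,n^{-1/3}$, which does not vanish identically, so that statement fails for
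every $c$.

\section{Conclusion}

The qualitative conclusion of \cite{Choup5} survives: the passage from the unitary
distribution to the orthogonal and symplectic ones needs only $q_n$ and $p_n$. It
goes through the system \eqref{ode}, and the value of $c$ that removes the
$n^{-1/3}$ term is $-\frac12$ in both ensembles.

Two known results serve as checks on \eqref{ode}. First, the triple
$(-Z^2,Y^2,\sqrt2\,\sigma YZ)$ satisfies the differential equations of
\cite[(42), (44)]{TW96} for $(u_\varepsilon,1-\tilde v_\varepsilon,q_\varepsilon)$.
Their system is thus the symmetric square of ours. In this sense Theorem \ref{main}
is implicit in \cite{TW96} for the parities treated there, and our contribution is
to reach it directly from the eigenvalue density. Second, the vectors
$(Y,\sigma Z)$ for $\sigma=\pm1$ solve the same traceless system, so their Wronskian
is constant. This says that
\[
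F_{n,2}=\tfrac12\bigl(G_n^+G_{n+1}^-+G_n^-G_{n+1}^+\bigr),
\]
which is the largest eigenvalue case of the superposition theorem of Forrester and
Rains \cite{FR}, in the form given in \cite[(1.18)]{Born}.

\end{document}
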